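# A Sharp Curvature Threshold for Scalar Asynchronous Newton-Raphson Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asynchronous Newton-Raphson Consensus has a global convergence guarantee when all agents are activated equally often, and only a local one when activations are merely persistent. We ask how far from quadratic the costs may be for persistence alone to suffice. For scalar strongly convex costs whose second derivatives each vary by a factor at most $\kappa$, the threshold is
$$\kappa^*=\min_{s>0}\Big(\frac{e^s}{s}+\frac{e^s}{1+e^s}\Big)=3.442\ldots$$
If $\kappa<\kappa^*$, then on every connected network a small enough step size gives exponential convergence from any prescribed bounded set, under every schedule with a prescribed persistence window. If $\kappa>\kappa^*$, then on every sufficiently large connected network there are costs and a window for which this fails, however small the step size.

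*Keywords:* second order methods, asynchronous algorithms, persistent activation, global stability

## 1. INTRODUCTION

Agents that run on their own clocks cannot promise to work at equal rates. Often the only available guarantee is that no agent and no link stays idle for too long. It is therefore useful to know which problems a distributed optimizer solves under that guarantee alone.

We study this question for the Asynchronous Newton-Raphson Consensus (ANRC) of Zanella et al. (2012). The related literature can be divided into three groups.

The first group analyzes Newton-Raphson Consensus itself. Zanella et al. (2012) obtain convergence from arbitrarily large balls under uniform activation (their Thm. 6), and from a small ball under persistent activation (their Thm. 7). Varagnolo et al. (2016) treat the synchronous multidimensional case globally. Carli et al. (2015) and Bof et al. (2017) allow directed and lossy links, with local guarantees.

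The second group obtains global guarantees under asynchrony for other algorithms, such as gradient tracking (Tian et al., 2018) and Network Newton (Mansoori and Wei, 2019).

The third group studies centralized methods that, like the ANRC, minimize a sum of quadratic models built at stale points. Rodomanov and Kropotov (2016) prove local superlinear and global linear rates for a cyclic method, the latter with damping. Kovalev et al. (2019) prove local rates for a randomized method.

Our aim is to find exactly when the local theorem of Zanella et al. (2012) can be made global. Quadratic costs cause no difficulty, so we measure each cost by the ratio $\kappa$ between its largest and smallest curvature. The classical maximum-norm argument for asynchronous iterations (Bertsekas and Tsitsiklis, 1997) covers $\kappa<2$. We know of no better global result for the ANRC under persistence alone. We show that for scalar costs the threshold, over all network sizes and persistence windows, is $\kappa^*=3.442\ldots$

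Sec. 2 states the problem and Sec. 3 fixes the notation. Sec. 4 treats the case of accurate averages, and Sec. 5 gives the two main theorems. Sec. 6 contains examples and Sec. 7 lists open questions. The proofs are in the appendices.

## 2. PROBLEM FORMULATION

The $N\ge2$ agents are the vertices of a connected undirected graph. Agent $i$ holds a cost $f_i:\mathbb R\to\mathbb R$, and $x^*$ is the minimizer of $\sum_i f_i$. Let $\kappa>1$.

**Assumption 1.** (bounded curvature ratio). Each $f_i$ is of class $C^3$, and there is $m_i>0$ such that $m_i\le f_i''(x)\le\kappa m_i$ for all $x$.

The ratios $m_i/m_j$ and the minimizers of the single costs are unrestricted.

At time $k$ an agent $v(k)$ is activated together with one of its edges $(v(k),j)$. The corresponding gossip matrix is $P(k)=I-\alpha bb^T$, where $b=e_{v(k)}-e_j$ and $\alpha\in(0,1)$ is fixed. The sequence of these activations is the *schedule*.

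**Assumption 2.** ($B$-persistent activation). Every agent and every edge is activated at least once in any $B$ consecutive steps.

Set $h_i(x)=f_i''(x)$ and $g_i(x)=f_i''(x)x-f_i'(x)$.

**Algorithm 1** (ANRC). Choose $\varepsilon\in(0,1)$ and $\boldsymbol x(0)$. Set $\boldsymbol y(0)=\boldsymbol g(\boldsymbol x(0))$ and $\boldsymbol z(0)=\boldsymbol h(\boldsymbol x(0))$. For $k=0,1,\ldots$, with $i=v(k)$:

1. $\varphi(k)=[P(k)\boldsymbol y(k)]_i\,/\,[P(k)\boldsymbol z(k)]_i$.
2. $x_i(k+1)=(1-\varepsilon)x_i(k)+\varepsilon\varphi(k)$, and the other guesses are unchanged.
3. $\boldsymbol y(k+1)=P(k)\boldsymbol y(k)+\boldsymbol g(\boldsymbol x(k+1))-\boldsymbol g(\boldsymbol x(k))$.
4. $\boldsymbol z(k+1)=P(k)\boldsymbol z(k)+\boldsymbol h(\boldsymbol x(k+1))-\boldsymbol h(\boldsymbol x(k))$.

Read literally, lines 7 and 8 of Alg. 2 in Zanella et al. (2012) discard an increment when its owner misses the next exchange. We use the mass-preserving reading, in which every increment is added exactly once, as in Bof et al. (2017).

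## 3. NOTATION

Bold symbols collect the agents' components, $\|\cdot\|$ is the maximum norm, and $a_+=\max\{a,0\}$. Let $\ell$ be the minimizer over $s>0$ of
$$\Psi(s):=\frac{e^s}{s}+\frac{e^s}{1+e^s},$$
and set
$$\kappa^*:=\Psi(\ell),\qquad \beta:=\frac1{\kappa-1},\qquad \beta_*:=\frac1{\kappa^*-1}.$$
Thus $\kappa<\kappa^*$ means $\beta>\beta_*$. The quantity that $\varphi(k)$ estimates is
$$\Phi(\boldsymbol x):=\frac{\sum_i g_i(x_i)}{\sum_i h_i(x_i)}.$$

## 4. NEWTON-RAPHSON CONSENSUS WITH ACCURATE AVERAGES

Translating, and multiplying all costs by one constant, we may assume $x^*=0$ and $\sum_i m_i=1$. Write
$$f_i'(x)=f_i'(0)+m_i\big(x+\xi_i(x)/\beta\big),\qquad \xi_i(0)=0,\quad 0\le\xi_i'\le1.$$
The definition of $\Phi$ becomes $\beta\Phi=\sum_i m_i[\xi_i'(x_i)(x_i-\Phi)-\xi_i(x_i)]$. Hence
$$W(c,\boldsymbol x):=\sum_i m_i\big[(x_i-c)_+-\xi_i(x_i)\big]-\beta c\ \ge\ 0\qquad\text{for all }c\le\Phi(\boldsymbol x).\tag{1}$$

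This shows two ways in which an agent can raise $\Phi$. It can lie below $x^*$ with a steep gradient, or lie above $\Phi$ with a large curvature. An agent that has moved up past $x^*$ no longer helps in the first way, so not all agents can overshoot fully.

To quantify this, we consider for each level $c$ the last time at which $\varphi$ was at least $c$, and average (1) over these times. The bookkeeping resembles the memory of past extrema in hysteresis models (Mayergoyz, 1991). It gives the following result.

**Proposition 3.** (contraction). Let Ass. 1 and 2 hold, with $\kappa<\kappa^*$ and the normalization above. Put
$$\delta:=\frac{\beta-\beta_*}{10(3+\beta)}.$$
Let $M>0$ and $\varepsilon\in(0,1]$, with $\varepsilon\max_i m_i\le\delta$. For $k\ge k_0$, let $\boldsymbol x(k)$ follow step 2 of Alg. 1 for some real sequence $\varphi(k)$. Suppose that $|\varphi(k)-\Phi(\boldsymbol x(k))|\le\delta M$ whenever $\|\boldsymbol x(k')\|\le M$ for all $k_0\le k'\le k$.

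(i) If $\|\boldsymbol x(k_0)\|\le M/10$, then $\|\boldsymbol x(k)\|,|\varphi(k)|\le M$ for all $k\ge k_0$.

(ii) If $\|\boldsymbol x(k)\|,|\varphi(k)|\le M$ for all $k\ge k_0$, then both are at most $(1-\delta)M$ for $k\ge k_0+\tau B/\varepsilon$. The constant $\tau$ depends only on $\kappa$.

## 5. ASYNCHRONOUS NEWTON-RAPHSON CONSENSUS: THE THRESHOLD

The behavior of Alg. 1 on the two sides of $\kappa^*$ is as follows.

**Theorem 4.** (global stability). Let $\kappa<\kappa^*$. There is $\gamma>0$, depending only on $\kappa$, with the following property. For every network, every $\alpha$, all costs satisfying Ass. 1, and all $B$ and $r>0$, there is $\bar\varepsilon>0$ such that Alg. 1 is well defined and
$$\|\boldsymbol x(k)-x^*\mathbb 1\|\le 25\,r\,e^{-\gamma\varepsilon k/B}\qquad\text{for all }k,$$
whenever $\varepsilon<\bar\varepsilon$, the schedule is $B$-persistent, and $\|\boldsymbol x(0)-x^*\mathbb 1\|\le r$.

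**Theorem 5.** (loss of global stability). Let $\kappa>\kappa^*$ and let $N$ be sufficiently large. For every connected graph on $N$ vertices and every $\alpha$, there are $C^\infty$ costs with $1\le f_i''\le\kappa$, an initial condition and an integer $B$ such that:

(a) for every sufficiently small $\varepsilon$, there is a $B$-persistent schedule under which $\boldsymbol x(k)$ is well defined and does not converge;

(b) there is one $B$-persistent schedule, and there are step sizes $\varepsilon_m\to0$, such that the run with step size $\varepsilon_m$ reaches $\|\boldsymbol x(k)\|\ge m$.

Part (b) shows that letting $\bar\varepsilon$ depend on the schedule does not restore the estimate of Thm. 4, whatever constant replaces 25.

The counterexample uses $n_0$ *soft* agents, whose curvature is 1 except on narrow bumps. It also uses $n$ *stiff* agents, whose curvature is $\kappa$ except on narrow dips. The soft agents cross $x^*$ first, and the stiff ones follow one at a time. The next statement says when this motion sustains itself.

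**Proposition 6.** (cycles). Let $N=n_0+n$ with $n_0,n\ge1$. Suppose that $a_0>a_1>\dots>a_n>0$ satisfy
$$\beta Na_0<\sum_{l=1}^n a_l,\qquad(\beta N+n_0+j)a_j<n_0a_0+\sum_{l=1}^{n-j}a_l\quad(1\le j\le n).\tag{2}$$
Then the conclusions of Thm. 5 hold for these $\kappa$ and $N$.

**Remark 7.** Prop. 3 allows $\varepsilon=1$ and $\varphi(k)=\Phi(\boldsymbol x(k))$. This is the unit-step incremental Newton method of Rodomanov and Kropotov (2016). For scalar costs with $\kappa<\kappa^*$ and $\max_i m_i\le\delta\sum_i m_i$, that method therefore converges linearly from every initial condition, in any order that refreshes each component at least once every $B$ steps.

## 6. NUMERICAL EXAMPLES

Condition (2) can be checked by hand, and small networks already satisfy it.

For $N=2$ and $n_0=n=1$, it is solvable exactly when $4\beta(1+\beta)<1$, that is, when $\kappa>3+2\sqrt2$.

For $N=7$, $n_0=1$ and $\kappa=4$, take $(a_0,\ldots,a_6)=(100,75,57,43,31,20,10)$. After multiplication by 3, the seven inequalities have the following sides.

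| | first | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ | $j=6$ |
|---|---|---|---|---|---|---|---|
| left | 700 | 975 | 912 | 817 | 682 | 500 | 280 |
| right | 708 | 978 | 918 | 825 | 696 | 525 | 300 |

The construction that reaches $\kappa^*$ as $N\to\infty$ makes about 14.6% of the agents soft.

## 7. CONCLUSIONS AND FUTURE WORKS

For scalar costs, persistent activation guarantees global stability of the ANRC when $\kappa<\kappa^*$, and does not when $\kappa>\kappa^*$. We have not decided the case $\kappa=\kappa^*$, nor found the threshold for fixed $N$ or fixed $B$. Our proof uses the order of the real line, so the threshold for multidimensional costs is also left open.

## Appendix A. AUXILIARY FUNCTIONS

We have $\Psi'(s)=e^s[(1+e^s)^{-2}-(1-s)s^{-2}]$, and $(1-s)(1+e^s)^2/s^2$ decreases from $\infty$ to 0 on $(0,1)$. So $\ell$ is the unique positive solution of
$$\ell^2=(1-\ell)(1+\rho)^2,\qquad\rho:=e^\ell.\tag{3}$$
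Evaluating both sides gives $0.9307<\ell<0.9308$. For $s\in[-\ell,\ell]$ define
$$C(s)=1+s+e^s,\qquad w(s)=\frac{e^s}{1+e^s},\qquad \Delta(s)=Z-C(s)-C(-s),$$
where $Z=C(\ell)$. Also put $\Lambda=C(-\ell)$ and $d=Z-4$. Then
$$0.4634<\Lambda<d<0.4674,\qquad Z<10\Lambda,\qquad 0.409<\beta_*<0.410,\qquad \kappa^*=w(\ell)Z/\ell.$$
We will often use
$$w(s)+w(-s)=1,\qquad \int_{-\ell}^{\ell}w=\ell<1,\qquad C'(s)=\big(C(s)+C(-s)\big)w(s),\qquad \Delta(s)\le d-s^2.$$

**Lemma 8.** Let $\pi_1(s)=C(s)$ and $\pi_0(s)=Z-C(-s)$. For $j=0,1$ there is a continuous $R_j\ge0$ such that $R_j(\ell)=0$ and, with $J_j(s)=\int_s^\ell R_jw$,
$$R_j(s)=\pi_j(-s)+J_j(-s)-\beta_*C(s).\tag{4}$$
Moreover $R_1(s)\ge1.5(\ell-s)$.

*Proof.* With $c_0=\beta_*(\rho^2-1)/\ell$, define
$$\begin{aligned}
J_1(s)&=\beta_*\big(e^s-sw(-s)\big)-s,\\
R_1(s)&=1+e^{-s}-\beta_*\big(1+2\sinh s+sw(-s)\big),\\
J_0(s)&=c_0\big(1-sw(s)\big)+(1+\beta_*)(1-s+e^s)-Z,\\
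R_0(s)&=c_0\big(1+sw(-s)\big)-2(1+\beta_*)\sinh s.
\end{aligned}$$
Substitution gives (4) and $J_j'=-R_jw$. It remains to check the values at $\ell$ and the inequalities.

For $s>0$ we have $J_1(s)=s[\beta_*(\Psi(s)-1)-1]$, which has a double zero at $\ell$. Hence $J_1(\ell)=R_1(\ell)=0$. Also
$$-R_1'(s)\ge(1+\beta_*)e^{-s}+\beta_*e^s\ge2\sqrt{\beta_*(1+\beta_*)}>1.5.$$

The identity $1+\beta_*=\beta_*w(\ell)Z/\ell$ gives $R_0(\ell)=0$. Then (4) gives $J_0(-\ell)=\beta_*Z$. Subtracting the explicit value of $J_0(-\ell)-J_0(\ell)$ and using (3),
$$J_0(\ell)=\frac{\beta_*(\rho-1)}{\ell(1+\rho)}\big[(1-\ell)(1+\rho)^2-\ell^2\big]=0.$$
Clearly $R_0>0$ on $[-\ell,0]$. On $(0,\ell]$ the ratio
$$\frac{\sinh s}{1+sw(-s)}=\frac{(\sinh s)/s}{1/s+w(-s)}$$
increases, so $R_0(\ell)=0$ implies $R_0\ge0$ there. ∎

**Lemma 9.** For $\chi\in[-0.004,0.45]$ let
$$q(u)=\min\{1.5(0.9-u)_+,\ \chi+u^2\},\qquad p(s)=\int_s^\ell qw.$$
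Then:

(a) $p\ge0$, and $p(s)\ge0.004$ for $s\le0.4$;

(b) $p(-\ell)\ge\chi+0.004$;

(c) if $\chi=0.45$, then $p(s)\ge0.175-s/4$.

*Proof.* We have $q\ge-0.004$ everywhere, $q\ge0$ on $[0.4,\ell]$, and $qw\ge0.075$ on $[0.4,0.8]$. This gives (a).

Let $\chi=0.45$. By concavity, $w(u)\ge\frac12+0.23u$ on $[0,\ell]$. By convexity, $w(u)\ge\frac12+\frac u4$ on $[-\ell,0]$.

For $s\ge0.46$ we get $p(s)\ge0.45(0.9-s)_+^2\ge0.175-s/4$, and in particular $p(0.46)\ge0.087$. On $[0,0.46]$ we have $qw\ge0.225$, so there $p(s)\ge0.19-0.225s\ge0.175-s/4$. Next,
$$\int_0^{0.45}(0.45+u^2)(\tfrac12+0.23u)\,du>0.129,\qquad\int_{-0.93}^0(0.45+u^2)(\tfrac12+\tfrac u4)\,du>0.247.$$
Thus $p(0)\ge0.216$ and $p(-\ell)\ge0.463$. On $[-\ell,0]$ we have $qw\ge0.225+0.1125u+u^2/4\ge0.21$. So there $p(s)\ge0.216-0.21s\ge0.175-s/4$, which completes (c).

Lowering $\chi$ lowers $p(-\ell)$ by at most the same amount, which gives (b). ∎

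## Appendix B. A POTENTIAL FOR EACH AGENT

Let $\xi$ be nondecreasing and 1-Lipschitz on $[-Z,Z]$, with $\xi(0)=0$. Put $\xi^+(x)=\xi(x)$, $\xi^-(x)=-\xi(-x)$ and
$$Q^\pm_u(x)=(x-C(u))_+-\xi^\pm(x)-\beta_*C(u).$$
A *record* consists of:

- numbers $-\ell\le s\le b\le\ell$;
- a step function $X:[s,b]\to[-Z,C(b)]$ such that $Y:=\max\{X,C\}$ is nondecreasing;
- a number $x\in[-Z,Y(s)]$.

In the application, $X(u)$ is the agent's position just after $\varphi$ was last at least $C(u)$, and $x$ is its present position.

**Lemma 10.** There are functions $V^\pm_s(x)\le Z$, continuous in $s$ and 1-Lipschitz in $x$, such that for both signs:

(a) $\xi^\pm(x)\le\beta_*Z+V^\pm_{-\ell}(x)$;

(b) $V^\pm_s(x)\le0$ if $x\le C(s)$;

(c) every record satisfies
$$V^\pm_s(x)+\int_s^b\big[Q^\pm_u(X(u))-V^\mp_{-u}(-X(u))\big]w(u)\,du\le0.$$

*Proof.* Put $\sigma^\pm=\xi^\pm(Z)$. By symmetry assume $\sigma^+\le\sigma^-$. We will choose $t\in[0,1]$ and functions $p^\pm\ge0$. Let $\pi=t\pi_1+(1-t)\pi_0$, define $J$ and $R$ likewise, and set
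$$V^\pm_s(x)=\max\{\xi^\pm(x)-\pi(s),\ p^\pm(s)\}-J(s).$$
Claim (a) is (4) at $s=\ell$, and (b) is (c) with $b=s$. By (4), claim (c) is equivalent to
$$\max\{\xi^\pm(x)-\pi(s),\ p^\pm(s)\}\le\int_s^bL^\pm w+\int_b^\ell Rw,\tag{5}$$
where
$$L^\pm(u)=\max\{0,\ \pi(-u)+p^\mp(-u)+\xi^\pm(X(u))\}-(X(u)-C(u))_+.$$

Call $u$ *high* if $X(u)>C(u)$, and *low* otherwise. The function $\eta^\pm(x)=x-\xi^\pm(x)$ is nondecreasing, and $\pi(-u)+C(u)=Z-t\Delta(u)$. Therefore
$$L^\pm(u)\ge(\pi(-u)-\sigma^\mp)_+\qquad(u\text{ low}),\tag{6}$$
$$\begin{aligned}L^\pm(u)&\ge Z-\eta^\pm(X(u))-t\Delta(u)+p^\mp(-u)\\&\ge\max\{\sigma^\pm,Z-X(u)\}-t\Delta(u)+p^\mp(-u)\qquad(u\text{ high}).\end{aligned}\tag{7}$$

*Step 1.* We show that, for either sign,
$$t=1\ \text{ and }\ L^\pm\ge0\text{ on }[s,b]\quad\Longrightarrow\quad\xi^\pm(x)-C(s)\le\int_s^bL^\pm w.\tag{8}$$
This is trivial if $x\le C(s)$. Otherwise let $u_1$ be the infimum of the low points, which exist because $b$ is low. Put $Y_1=C(u_1)$. Since $Y$ is nondecreasing, $Y(u_1)=Y_1$. Hence $x\le Y_1$, and $C(u)<X(u)\le Y_1$ on $[s,u_1)$. The first bound in (7) gives
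$$\int_s^{u_1}L^\pm w\ge\int_s^{u_1}\big(C(u)+C(-u)-\eta^\pm(Y_1)\big)w\,du\ge Y_1-C(s)-\eta^\pm(Y_1)\ge\xi^\pm(x)-C(s).$$

*Step 2: choice of the parameters.* If $\sigma^-=0$, take $t=0$ and $p^\pm=0$. Then $L^\pm\ge0$ and the left side of (5) vanishes. If $\sigma^+\ge d$, take $t=1$ and $p^\pm=0$. Then $L^\pm\ge0$ by (6) and (7), and (8) gives (5).

In the remaining case put
$$\Sigma=d+0.45,\qquad t=\min\big\{1,\max\{\sigma^+/\Lambda,\ \sigma^-/\Sigma\}\big\},\qquad \tau^\pm=\sigma^\pm/t.$$
These definitions have three consequences:

- $\tau^+<d$;
- $\tau^+\ge\Lambda$ or $\tau^-\ge\Sigma$, and in either case $\tau^-\ge\Lambda$;
- if $\tau^+>\Lambda$ or $\tau^->\Sigma$, then $t=1$.

Take $q$ and $p$ from Lemma 9 with $\chi=\min\{\tau^--d,\ 0.45\}$. Set $p^+=0$ and $p^-=tp$. Note that $\pi\ge tC$.

*Step 3: the sign $-$.* Since $e^{-u}+u/2\ge(1+\ln2)/2>0.84$, we have $C(-u)-d\ge1.5(0.9-u)$. So (6) gives $L^-\ge tq$ at low points. At high points (7) gives $L^-\ge t(\chi+u^2)\ge tq$. Also $R\ge tR_1\ge tq$. The right side of (5) is thus at least $tp(s)=p^-(s)$.

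It remains to bound $\xi^-(x)-\pi(s)$. If $\tau^->\Sigma$, then $t=1$ and $q\ge0$, so (8) applies. Otherwise $\tau^-=d+\chi$. The function $C+p$ increases, because $q<4\le C(u)+C(-u)$. By Lemma 9(b),
$$C(s)+p(s)\ge\Lambda+\chi+0.004\ge\tau^-.$$
Hence $\xi^-(x)-\pi(s)\le t(\tau^--C(s))\le tp(s)$.

*Step 4: the sign $+$, when $\tau^+\ge\Lambda$.* At high points, (7) and Lemma 9(a) give $L^+\ge t(u^2-0.004+p(-u))\ge0$. At low points $L^+\ge0$ by (6). If $t=1$, apply (8). If $t<1$, then $\xi^+\le t\Lambda\le\pi$, so the left side of (5) vanishes.

*Step 5: the sign $+$, when $\tau^+<\Lambda$.* The left side of (5) again vanishes, so it suffices to show $\int_s^bL^+w\ge0$. Now $\chi=0.45$. At high points, (7) and Lemma 9(c) give
$$L^+(u)\ge t\big(Z-X(u)+H(u)\big),\qquad H(u):=(u-0.43)(u+0.68)>-0.31.$$
We may assume $L^+(u')<0$ for some $u'$. Then $u'$ is high, $u'<0.43$, and $X(u')>Z-0.31>C(0.43)$. In particular $0.43\in[s,b]$.

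Write $Y(0.43)=Z-\zeta=C(u_1)$, so that $0\le\zeta<0.31$ and $0.43<u_1\le b$. Since $Y$ is nondecreasing, $X\le Z-\zeta$ on $[s,0.43]$, and every point of $[0.43,u_1)$ is high. On $[u_1,b]$ we have $L^+\ge0$. Moreover $H\le0.81$ and $w\le C'/4$, so $\int_{u_1}^\ell Hw\le0.21\zeta$. Therefore
$$\frac1t\int_s^bL^+w\ge K(\zeta):=\int_{0.43}^\ell Hw-0.21\zeta-\int_{-\ell}^{0.43}(-H-\zeta)_+w.$$

The function $K$ is concave, so we check it at $0.31$ and at $0$. First, $K(0.31)\ge0.6\cdot0.18-0.066>0$. Second, $w'\ge0.2$ on $[-\ell,\ell]$, which gives
$$K(0)\ge\int_{-0.68}^{0.93}H(u)\big(w(0.43)+0.2(u-0.43)\big)\,du\ge-0.048\cdot0.61+0.2\cdot0.188>0.$$
Thus $K(\zeta)\ge0$. ∎

## Appendix C. PROOFS OF PROP. 3 AND THM. 4

*Proof of Prop. 3.* Rescale $x$ so that $M=Z$. Apply Lemma 10 to each $\xi_i$, and put
$$I^\pm_s(\boldsymbol x)=\sum_i m_iV^\pm_{i,s}(\pm x_i),\qquad I(\boldsymbol x)=\max\Big\{0,\ \max_{s,\pm}I^\pm_s(\boldsymbol x)\Big\}\le Z.$$
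We argue for the sign $+$; reflection about 0 gives the other sign. We first derive three estimates, valid as long as the state has stayed in $[-Z,Z]^N$.

The function $W$ is decreasing and $(1+\beta)$-Lipschitz in $c$. So (1) gives $W(c,\boldsymbol x(k))\ge-(1+\beta)\delta Z$ for $c\le\varphi(k)$. For $c\le Z$, Lemma 10(a) gives $W(c,\boldsymbol x)\le Z-c+\beta_*Z+I(\boldsymbol x)-\beta c$. Taking $c=\min\{\varphi(k),Z\}$ and using both signs,
$$\min\{|\varphi(k)|,Z\}\le(1-9\delta)Z+I(\boldsymbol x(k)).\tag{9}$$

Next let $C(u)\le\varphi(k)\le Z$. Since $W$ is $m_i$-Lipschitz in $x_i$, step $k$ changes it by at most $2\delta Z$. Hence
$$\sum_i m_iQ^+_{i,u}(x_i(k+1))\ge(\beta-\beta_*)\Lambda-(3+\beta)\delta Z\ge0.\tag{10}$$

Finally, let $|\varphi|\le Z$ on $[T_0,T)$, and let $a$ be the maximum of $\varphi$ there. Suppose that all $x_i(k)\le\max\{a,\Lambda\}+\zeta$ on $[T_0,T]$, where $\zeta\ge0$. We claim that
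$$I^+_s(\boldsymbol x(T))\le\ell\max_{T_0<k\le T}I(\boldsymbol x(k))+3\zeta.\tag{11}$$
If $a\le C(s)$, this follows from Lemma 10(b). Otherwise write $a=C(b)$, and for $u\in[s,b]$ let
$$k_u=1+\max\{k\in[T_0,T):\varphi(k)\ge C(u)\}.$$
The time $k_u$ is nonincreasing in $u$. On $[k_u,T)$ we have $\varphi<C(u)$, so $\max\{x_i(k),C(u)\}$ is nonincreasing in $k$ on $[k_u,T]$. It follows that
$$X(u)=\min\{x_i(k_u),a\},\qquad x=\min\{x_i(T),a\}$$
form a record. Sum Lemma 10(c) over the agents with weights $m_i$. Removing the truncation at $a$ costs at most $(1+2\ell)\zeta$. The terms $Q^+$ then have a nonnegative sum by (10), and (11) follows.

(i) We show by induction that $I(\boldsymbol x(k))=0$ and $\|\boldsymbol x(k)\|,|\varphi(k)|\le Z$. At $k_0$ this follows from $Z/10<\Lambda$, Lemma 10(b) and (9). Suppose it holds before $T$. Then $\|\boldsymbol x(T)\|\le Z$, and (11) with $T_0=k_0$ and $\zeta=0$ gives $I(\boldsymbol x(T))\le\ell I(\boldsymbol x(T))$. So $I(\boldsymbol x(T))=0$, and (9) gives $|\varphi(T)|<Z$.

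(ii) Fix $n\ge2$ and let $D_0=B\lceil\varepsilon^{-1}\ln n\rceil$. Let $k_1\ge k_0$ and $T\ge k_1+(n+1)D_0$. Denote by $A_j$ the maximum of $\varphi$ on $[T-jD_0,T)$. Some $j\in\{1,\ldots,n\}$ has $A_{j+1}-A_j\le2Z/n$. By persistence, on $[T-jD_0,T]$ we have
$$x_i(k)\le A_{j+1}+2Z(1-\varepsilon)^{D_0/B}\le A_j+4Z/n.$$
So (11) gives $I(\boldsymbol x(T))\le\ell\sup_{k\ge k_1}I(\boldsymbol x(k))+12Z/n$. Iterating $n$ times,
$$I(\boldsymbol x(k))\le\ell^nZ+\frac{12Z}{n(1-\ell)}\qquad\text{for }k\ge k_0+n(n+1)D_0.$$
Choose $n$, depending only on $\kappa$, so that this bound is at most $\delta Z$. Then (9) gives $|\varphi(k)|\le(1-8\delta)Z$. After $D_0$ further steps, $\|\boldsymbol x(k)\|\le(1-8\delta)Z+2Z/n\le(1-\delta)Z$. ∎

To pass to Alg. 1 we separate the time scales, as Zanella et al. (2012) do.

**Lemma 11.** Fix the network, $\alpha$, costs satisfying Ass. 1, $B$, and a radius $r'$. There are $c>0$ and $\lambda\in(0,1)$ such that the following holds for all small $\varepsilon$, uniformly over $B$-persistent schedules. If $\|\boldsymbol x(j)\|\le r'$ for all $j\le k$, then $\varphi(k)$ is well defined, $|\varphi(k)|\le c$, and
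$$|\varphi(k)-\Phi(\boldsymbol x(k))|\le c\lambda^k+c\varepsilon\sum_{j<k}\lambda^{k-j}|\varphi(j)-x_{v(j)}(j)|.$$

*Proof.* Let $\Pi(k,j)=P(k)\cdots P(j)$. The factors are doubly stochastic, their diagonal and nonzero entries are bounded below, and every edge occurs in every window of length $B$. By Nedić and Ozdaglar (2009, Prop. 1), the entries of such products differ from $1/N$ by $O(\lambda^{k-j})$, with constants depending only on $N$, $B$ and $\alpha$. Step 3 of Alg. 1 gives
$$P(k)\boldsymbol y(k)=\Pi(k,0)\boldsymbol g(\boldsymbol x(k))+\sum_{j<k}\big[\Pi(k,j+1)-\Pi(k,0)\big]\big[\boldsymbol g(\boldsymbol x(j+1))-\boldsymbol g(\boldsymbol x(j))\big],$$
and likewise for $\boldsymbol z$ and $\boldsymbol h$. The $j$-th summand is $O(\varepsilon\lambda^{k-j}|\varphi(j)-x_{v(j)}(j)|)$.

Let $\bar g$ bound all $|g_i|$ on $[-r',r']$, and let $m=\min_i m_i$. If $|\varphi(j)|\le2(\bar g+1)/m$ for $j<k$, then both sums are $O(\varepsilon)$. For small $\varepsilon$, the denominator of $\varphi(k)$ is then at least $m/2$, and the numerator is at most $\bar g+1$ in modulus. This closes an induction on $k$. Replacing $\Pi(k,0)$ by $\mathbb 1\mathbb 1^T/N$ gives the stated estimate. ∎

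*Proof of Thm. 4.* Normalize as in Sec. 4. Take $M=r'=20r$, and choose $k_0$ with $c\lambda^{k_0}\le\delta M/2$. For small $\varepsilon$, Lemma 11 gives $\|\boldsymbol x(k)\|\le2r$ for $k\le k_0$, and also the accuracy required in Prop. 3. So Prop. 3(i) applies.

Put $D=\lceil\tau B/\varepsilon\rceil$ and $M_n=(1-\delta)^nM$. For small $\varepsilon$ we have $D\ge k_0$ and $\lambda^{D/2}\le1-\delta$. Suppose that, for every $m\le n$, both $\|\boldsymbol x\|$ and $|\varphi|$ are at most $M_m$ from time $k_0+mD$ on. Then for $k\ge k_0+nD$ and $j<k$,
$$|\varphi(j)-x_{v(j)}(j)|\le c'M_n\lambda^{-(k-j)/2},$$
with $c'$ independent of $n$ and $\varepsilon$. By Lemma 11, $|\varphi(k)-\Phi(\boldsymbol x(k))|\le(\delta/2+O(\varepsilon))M_n\le\delta M_n$. Prop. 3(ii) now gives the hypothesis for $n+1$.

Hence $\|\boldsymbol x(k)\|\le20r(1-\delta)^{k/D-2}$. Since $\delta<0.1$, the theorem holds with $\gamma=\delta/(\tau+1)$. ∎

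## Appendix D. PROOFS OF PROP. 6 AND THM. 5

*Proof of Prop. 6.* Choose $\omega>1$ close to 1, with $\kappa(1-\omega^{-1/2})<1$. Since (2) is strict and homogeneous, we may assume that the $a_j$ are distinct positive integer powers of $\omega$. We may also assume that (2) still holds when its sums over $l$ are divided by $\omega^{3/2}$.

*The costs.* Let $\nu>0$ be small. Each cost is even and smooth, with $1\le f_i''\le\kappa$, so $x^*=0$.

- A soft cost has $f_i''=\kappa$ within relative distance $\nu$ of the points $\pm\omega^m$, $m=0,1,\ldots$ It has $f_i''=1$ beyond relative distance $2\nu$ from them.
- A stiff cost has $f_i''=1$ within relative distance $\nu$ of the points $\pm\omega^{m+1/2}$. It has $f_i''=\kappa$ beyond relative distance $2\nu$ from them.

Both kinds thus have curvature $\kappa$ near integer powers of $\omega$, and curvature 1 near half-integer powers. Their gradients are $x+O(\nu|x|)$ and $\kappa x+O(\nu|x|)$ respectively, uniformly in $x$.

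*The nominal path.* Put
$$G(c)=\sum_j\big[f_j'(x_j)+h_j(x_j)(c-x_j)\big]=(c-\Phi(\boldsymbol x))\sum_jh_j(x_j).$$
Then $\Phi$ lies above $x_i$ exactly when $G(x_i)<0$, and $G(x_i)$ does not involve $h_i$. We first compute with the ideal gradients $x$ and $\kappa x$.

Let $S\ge1$ be an integer power of $\omega$, let $S'=S/\sqrt\omega$, and let $S''\in\{S,\omega S\}$. Start with the soft agents at $-Sa_0$ and the stiff agents at $-Sa_1,\ldots,-Sa_n$. Move one agent at a time, always upward, in three phases. We write $c$ for the position of the moving agent.

1. From the lowest agent to the highest, move each one from $-Sa_j$ to $-S'a_j$, where its curvature is 1. Every term of $G(c)$ is negative. Indeed, an agent at $x_j\ge c$ contributes at most $f_j'(x_j)$. An agent below $c$ that has already moved contributes at most $c$. A soft agent that has not yet moved contributes at most $-Sa_0[1-\kappa(1-\omega^{-1/2})]$.

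2. Move each soft agent to $S''a_0$. Each soft term is at most $c$, and a stiff agent at $-S'a_l$ contributes $c-S'a_l/\beta$. Hence
$$\beta G(c)\le\beta NS''a_0-S'\sum_{l=1}^na_l<0.$$

3. For $j=1,\ldots,n$, move the stiff agent at $-S'a_{n+1-j}$ to $S''a_j$. Each soft agent contributes $\kappa c-S''a_0/\beta$. The moving agent and its stiff predecessors contribute $\kappa c$ each. Hence
$$\beta G(c)\le S''\big[(\beta N+n_0+j)a_j-n_0a_0\big]-S'\sum_{l=1}^{n-j}a_l<0.$$

After these $2N$ moves we have, up to relabeling, the mirror image of the starting configuration at scale $S''$. We continue with the mirror image of the three phases, and so on.

By homogeneity, the inequalities above have a margin proportional to $S$. Fix $\nu$ small enough. Then there is $\delta_1>0$ such that, for the true costs, $\Phi$ lies at least $2\delta_1S$ ahead of the moving agent. This holds whenever that agent is within $\nu S$ of its segment and all others are within $\nu S$ of their nominal positions. Call this set of states the *tube*.

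*The schedule.* Let $E$ be the number of edges and let $B\ge4E$. Divide time into blocks of $B$ steps. The first $2E$ steps of each block activate every edge from each endpoint, in a fixed order. Any such schedule is $B$-persistent. At the other steps, activate the agent whose move is in progress, with any of its edges. A move ends when the agent reaches or passes its destination.

Fix a bounded sequence of scales beginning with $S=1$, and start at the corresponding configuration. By Lemma 11 there is $k_0$ such that, for small $\varepsilon$, we have $|\varphi(k)-\Phi(\boldsymbol x(k))|\le\delta_1$ for $k\ge k_0$ while the state remains in the tube. Before $k_0$ the free steps may be arbitrary, since the state moves only by $O(k_0\varepsilon)$. We may take $k_0$ as large as we wish, provided $\varepsilon$ is then small enough.

Within the tube, each activation of the moving agent advances it by at least $\varepsilon\delta_1S$. Since $|\Phi(\boldsymbol x)|\le\kappa\|\boldsymbol x\|$, no activation displaces any agent by more than $c_1\varepsilon S$. A move therefore spans at most $c_2/(\varepsilon B)+2$ blocks. During it, every other agent drifts by at most $c_3(B^{-1}+\varepsilon)S$. The constants $c_1,c_2,c_3$ do not depend on $B$, $S$ or $\varepsilon$.

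Errors do not accumulate, because each agent ends a move within $c_1\varepsilon S$ of its nominal position at least once every $2N$ moves. Choose $B$ with $2Nc_3/B\le\nu/2$. For small $\varepsilon$, induction shows that the state stays in the tube and completes every move.

For (a), take $S''=S=1$ throughout. The soft agents then oscillate between neighborhoods of $-a_0$ and $a_0$ forever.

For (b), build the schedule in stages. At stage $m$, take $k_0$ beyond the part already defined, and take a sequence of scales that grows past $m$ and then stays constant. Choose $\varepsilon_m<1/m$ small enough. Extend the schedule as above until the run with step size $\varepsilon_m$ reaches norm $m$. The integer $B$ is the same at every stage. ∎

*Proof of Thm. 5.* We solve (2) for large $N$. Put $\Gamma=\beta_*Z/\ell$, so that $\Gamma w(\ell)=1+\beta_*$. Define
$$\mu_0=\Gamma w(-\ell)-\beta_*=0.146\ldots,\qquad\mu(s)=\Gamma\big(w(-s)-w(-\ell)\big).$$
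The function $\mu$ decreases from $1-\mu_0$ to 0 on $[-\ell,\ell]$, and $\mu(s)+\mu(-s)=1-\mu_0$. Define a continuous decreasing $\phi:[0,1-\mu_0]\to[\Lambda,Z]$ by $\phi(\mu(s))=C(s)$.

The function $F(s)=1-sw(s)$ satisfies $F'=-Cw'$ and $F(-s)=w(-s)C(s)$. Hence
$$\int_0^{\mu(-s)}\phi=\Gamma\big(F(-s)-F(\ell)\big)=\big(\beta_*+\mu_0+\mu(s)\big)C(s)-\Gamma F(\ell).$$
At $s=\ell$ the middle expression equals $\Gamma\ell=\beta_*Z$, so $\Gamma F(\ell)=\mu_0Z$. We obtain, for all $\mu\in[0,1-\mu_0]$,
$$\beta_*\phi(0)=\int_0^{1-\mu_0}\phi,\qquad(\beta_*+\mu_0+\mu)\,\phi(\mu)=\mu_0\phi(0)+\int_0^{1-\mu_0-\mu}\phi.$$

Since $\kappa>\kappa^*$, replacing $\beta_*$ by $\beta$ lowers each left side by at least $(\beta_*-\beta)\Lambda>0$. Take $n=\lfloor(1-\mu_0)N\rfloor$, $n_0=N-n$ and $a_j=\phi(j/N)$. The Riemann sums converge uniformly, so (2) holds for all large $N$, and Prop. 6 applies. ∎
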